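# Only Quadratic Objectives Are Cheap to Tune in Graph-Based Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical graph-based semi-supervised learning algorithms minimize a sum of edge penalties plus a term that fits the known labels. Du, Huang and Sharma (2025) proved that, when the penalty is quadratic, the hyperparameter of such an algorithm can be learned from $O(\log n)$ problem instances with $n$ nodes. We show that this property characterizes the quadratic penalty. Among even, differentiable, convex penalties that are strictly convex near zero, every one that is not quadratic on the relevant range requires $\Omega(n/\epsilon^2)$ instances to tune the regularization weight to accuracy $\epsilon$. The bound is tight for polynomial penalties, and for all semialgebraic penalties on sparse graphs. For the $p$-Laplacian with any $p\in(1,\infty)\setminus\{2\}$, it holds on unweighted graphs of bounded degree with four labeled nodes. It also holds for tuning the exponent $p$ over any interval, however short. Finally, on a single unweighted graph, it is NP-hard to tell whether some regularization weight has error at most 1% or every weight has error at least 99%. The $p$-Laplacian results follow from a simulation theorem: the minimizer on an unweighted graph can evaluate an arbitrary circuit whose input is the hyperparameter.

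## 1 Introduction

Graph-based semi-supervised learning predicts missing labels by asking that they vary slowly along the edges of a similarity graph. An algorithm of this kind is specified by a penalty on the difference across an edge, together with a few hyperparameters. The earliest label propagation methods use the square (Zhu et al., 2003; Zhou et al., 2003; Delalleau et al., 2005). There are good reasons to use other penalties. The square degenerates when labels are very scarce, and $|x|^p$ with large $p$ repairs this (El Alaoui et al., 2016; Slepčev and Thorpe, 2019). Penalties that grow more slowly, such as the Huber function, preserve sharp class boundaries.

Du, Huang and Sharma (2025) proposed learning the objective from past problem instances. For three one-parameter families they proved that the pseudo-dimension of the 0-1 loss is $\Theta(\log n)$. All three families are quadratic, and the proofs count roots in a closed-form solution. This leaves open whether the logarithmic bound is a property of graph regularization or of the closed form.

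One might expect the former. With any strictly convex penalty the solution is unique, obeys a maximum principle, increases with the labels, and moves continuously with the hyperparameter. We show that none of this helps. Any departure from the square raises the number of instances needed from logarithmic to at least linear.

### 1.1 Contributions

- **A dichotomy.** In the smoothing family and in the local and global consistency family, the pseudo-dimension is $O(\log n)$ if the penalty is quadratic and $\Omega(n)$ otherwise (Theorems 3.1 and 3.2). A similar statement holds for the normalization exponent (Theorem 3.3). The lower bounds also apply to the sample complexity of every tuning procedure.
- **Matching upper bounds.** The sample complexity of tuning the regularization weight is $\Theta(n/\epsilon^2)$ for every polynomial penalty of degree above two. The same holds on sparse graphs for non-quadratic semialgebraic penalties (Theorem 3.4).
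- **Unweighted graphs and the exponent.** For the $p$-Laplacian, the linear lower bound needs neither edge weights nor large degrees. It also holds when $p$ is the hyperparameter (Theorems 4.1 and 4.2).
- **Computational hardness.** For every $p\ne2$, tuning one scalar on one unweighted graph is NP-hard even to approximate (Theorem 4.3).
- **The role of precision.** With a small margin $\gamma\ge2^{-n}$, the sample complexity for the $p$-Laplacian is $\Theta(\log(1/\gamma)/\epsilon^2)$ (Theorem 4.4).

### 1.2 Related Work

**Graph-Based Semi-supervised Learning.** Regularization by the $p$-Laplacian was studied by Zhou and Schölkopf (2005), El Alaoui et al. (2016), and Slepčev and Thorpe (2019). Livne (2026) solves it by continuation in $p$. We know of no earlier bounds on the number of instances needed to learn $p$.

**Hyperparameter Selection.** We work in the framework of data-driven algorithm design (Gupta and Roughgarden, 2017; Balcan, 2020). Balcan and Sharma (2021) give a linear lower bound for the Gaussian bandwidth, which reweights every edge of the graph. Here the graph stays fixed.

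Regularization paths of exponential complexity are known for the Lasso (Mairal and Yu, 2012) and for support vector machines (Gärtner et al., 2012). The ElasticNet has linear pseudo-dimension (Balcan et al., 2023), and Lasso tuning is NP-hard (Sharma, 2026). Those constructions may choose an arbitrary data matrix, whereas a graph objective has only positive weights on pairwise differences. Le et al. (2026) and Nguyen and Nguyen (2026) treat general piecewise polynomial objectives, and the latter prove lower bounds for the worst such objective. Our upper bounds use the same standard tools from real algebraic geometry. Our lower bounds hold for each individual penalty.

**Computation in Resistor Networks.** Our minimizers are potentials in networks of nonlinear resistors. Scellier and Mishra (2023) simulate ReLU networks with linear resistors, diodes and amplifiers. Three devices that we use appear in their work: pairs of nodes with opposite potentials, rapidly decreasing conductances, and a layerwise maximum principle. We have only one prescribed kind of element and no amplifiers, and in Section 4 all conductances are equal. Repeated folding is familiar from depth separation (Telgarsky, 2016). Extracting a square from a second difference is familiar from universal approximation (Leshno et al., 1993).

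## 2 Preliminaries

**Notations.** Implicit constants may depend on the penalty and on quantities declared fixed. Lower bounds are for sufficiently large $n$, and for accuracy $\epsilon$ and failure probability $\zeta$ below an absolute constant.

**Graph-based Semi-supervised Learning.** An instance $X$ consists of an undirected graph $(V,E)$ on $n$ nodes with weights $w_{uv}>0$, true labels $y\in\{\pm1\}^V$, and a labeled set $L$ that meets every connected component. The set $U=V\setminus L$ is nonempty. Let $d_u=\sum_v w_{uv}$, and let $Y_u=y_u$ on $L$ and $Y_u=0$ on $U$.

An algorithm with hyperparameter $t$ sees the graph and $Y$, and returns scores $f\in\mathbb R^V$. Its loss is
$$H_t^\gamma(X)=\frac1{|U|}\sum_{u\in U}\ell_\gamma(y_uf_u),$$
where $\ell_0(s)=(1-\operatorname{sign}s)/2$ is the 0-1 loss. For $\gamma>0$, the margin loss $\ell_\gamma(s)$ is $\frac12-\frac{s}{2\gamma}$ clipped to $[0,1]$. We take $\gamma=0$ everywhere except in Theorem 4.4.

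**Hyperparameter Selection.** A tuner receives independent, fully labeled instances from an unknown distribution and returns a value of $t$. The *sample complexity* $m(\epsilon,\zeta)$ is the least number of instances with which some tuner, for every distribution, comes within $\epsilon$ of the best expected loss with probability at least $1-\zeta$.

**Complexity Measures and Generalization Bounds.** The *pseudo-dimension* $\mathrm{Pdim}$ is the largest $N$ for which there are instances $X_1,\dots,X_N$ and thresholds $r_1,\dots,r_N$ such that the differences $H_t(X_i)-r_i$ realize all $2^N$ sign patterns.

**Theorem 2.1** (Anthony and Bartlett, 1999; Li et al., 2001). *(a) $m(\epsilon,\zeta)=O((\mathrm{Pdim}+\log\frac1\zeta)/\epsilon^2)$. (b) Agnostic learning of the class of all binary functions on $N$ points requires $\Omega((N+\log\frac1\zeta)/\epsilon^2)$ examples, even for randomized learners.*

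A large pseudo-dimension does not by itself force a large sample, because the loss may vary only slightly. We therefore use a stronger form of shattering.

**Lemma 2.2.** *Let $X_1,\dots,X_N$ be instances, and let $P_i$ be a set of unlabeled nodes of $X_i$. Suppose every $P_i$ makes up the same fraction $q\ge3/4$ of the unlabeled nodes. Suppose that for every $\sigma\in\{\pm1\}^N$, some $t$ gives $\sigma_if_u>0$ and $|f_u|\ge\gamma$ for all $i$ and all $u\in P_i$. Then $\mathrm{Pdim}\ge N$ and $m(\epsilon,\zeta)=\Omega((N+\log\frac1\zeta)/\epsilon^2)$.*

*Proof.* If the nodes of $P_i$ have true label $+1$, the thresholds $1/2$ witness shattering.

For the second claim, turn an example $(i,b)$ into the instance $X_i$ with true label $b$ on $P_i$ and uniformly random true labels on the rest of $U$. Since $\ell_\gamma(s)+\ell_\gamma(-s)=1$, the expected loss of $t$ is $(1-q)/2+q\cdot\mathrm{err}(h_t)$. Here $h_t$ is the randomized classifier that labels $i$ negative with probability $|P_i|^{-1}\sum_{u\in P_i}\ell_\gamma(f_u)$. Every deterministic classifier occurs as some $h_t$. Rounding $h_t$ to its more likely output at most doubles its excess error. A tuner with accuracy $\epsilon$ thus gives an agnostic learner with accuracy $3\epsilon$, and Theorem 2.1(b) applies. ∎

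We call a family **linearly hard** on a class of instances if $\mathrm{Pdim}=\Omega(n)$ and $m(\epsilon,\zeta)=\Omega((n+\log\frac1\zeta)/\epsilon^2)$ on that class.

## 3 Convex Penalty Families and Generalization Guarantees

### 3.1 Algorithm Families

A **penalty** is an even, differentiable, convex function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ that is strictly convex on $[-\tau,\tau]$ for some $\tau>0$. Its derivative $\psi=\varphi'$ is continuous, odd, nondecreasing, and positive on $(0,\infty)$. Examples are $|x|^p/p$ for $p>1$, the Huber function, $\sqrt{1+x^2}-1$, and $\log\cosh x$.

**Smoothing-Based Family ($\mathcal F_\lambda$).** For $\lambda>0$, minimize
$$Q_\lambda(f)=\sum_{uv\in E}w_{uv}\,\varphi(f_u-f_v)+\frac\lambda2\sum_{u\in L}(f_u-y_u)^2 .$$
Clipping to $[-1,1]$ strictly decreases $Q_\lambda$ whenever it changes $f$. So all minimizers lie in $[-1,1]^V$, and only the values of $\varphi$ on $[-2,2]$ matter. If there are several minimizers, the score of $u$ is the largest value that they give to $u$. Our lower bounds hold for any other choice as well.

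**Normalized Families ($\mathcal F_\alpha$ and $\mathcal F_\delta$).** On graphs without isolated nodes, for $\alpha\in(0,1)$ and $\delta\in[0,1]$, minimize
$$Q_{\alpha,\delta}(f)=\sum_{uv\in E}w_{uv}\,\varphi(f_u-f_v)+\frac\mu2\sum_{u\in V}d_u\big(f_u-d_u^{\delta-1}Y_u\big)^2,\qquad \mu=\frac{1-\alpha}\alpha .$$
The minimizer is unique, and by clipping it is bounded by $\max_{u\in L}d_u^{\delta-1}$. The local and global consistency family $\mathcal F_\alpha$ fixes $\delta=1/2$. The normalized adjacency family $\mathcal F_\delta$ fixes $\alpha$.

For $\varphi(x)=x^2/2$ these are the three families of Du et al. (2025). Indeed, with adjacency matrix $W$ and degree matrix $D$, the minimizer of $Q_{\alpha,\delta}$ is $(1-\alpha)(D-\alpha W)^{-1}D^\delta Y$. It has the same signs as their score $(I-\alpha D^{-\delta}WD^{\delta-1})^{-1}Y$.

### 3.2 Pseudo-dimension Guarantees

**Theorem 3.1.** *If the penalty $\varphi$ is quadratic on $[-2,2]$, then $\mathcal F_\lambda$ has pseudo-dimension $O(\log n)$. Otherwise $\mathcal F_\lambda$ is linearly hard, already on graphs with $O(n)$ edges.*

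**Theorem 3.2.** *If the penalty $\varphi$ is quadratic on $\mathbb R$, then $\mathcal F_\alpha$ has pseudo-dimension $O(\log n)$. Otherwise $\mathcal F_\alpha$ is linearly hard, already on graphs with $O(n)$ edges.*

**Theorem 3.3.** *Fix $\alpha$. If the penalty $\varphi$ is quadratic on $\mathbb R$, then $\mathcal F_\delta$ has pseudo-dimension $O(\log n)$. If $\varphi$ is strictly convex and is not quadratic on any neighborhood of $0$, then $\mathcal F_\delta$ is linearly hard.*

The logarithmic bounds are due to Du et al. (2025). Their proofs count sign changes at each node, so they apply to our loss. The linear lower bounds are new, and the next theorem shows that they cannot be improved in general.

**Theorem 3.4.** *The pseudo-dimension of $\mathcal F_\lambda$ and of $\mathcal F_\alpha$ is*

1. *$O(n)$ if $\varphi$ is a polynomial;*
2. *$O(n\log n)$ if $\varphi$ is piecewise polynomial with finitely many pieces;*
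3. *$O(n+e)$ on graphs with at most $e$ edges if $\varphi$ is semialgebraic.*

Part 3 covers the Huber function and $|x|^p$ for rational $p$. We outline the arguments here and give the proofs in Appendix A.

**Upper Bound.** The minimizers for all values of the hyperparameter form a semialgebraic set. Counting connected components bounds the number of sign changes of each score.

**Lower Bound.** A node attached by very light edges takes a nonlinear average of its neighbors and barely affects them. Such an average is monotone in each neighbor, so it seems unable to create oscillation. However, every node can have a mirror image with the opposite score. An average that treats $s$ and $-s$ symmetrically is an even function of $s$. It is constant when $\psi$ is linear. Otherwise it can be made nonconstant on every neighborhood of $0$, so it folds an interval onto another interval at least twice over. Each fold costs $O(1)$ nodes, and $N$ folds produce $2^N$ sign patterns.

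**Remark 1.** For $\varphi(x)=x^2+cx^4$ and constant $\zeta$, the sample complexity of tuning $\lambda$ or $\alpha$ is $O(\log n/\epsilon^2)$ when $c=0$. It is $\Theta(n/\epsilon^2)$ for every $c>0$.

## 4 $p$-Laplacian Families and Generalization Guarantees

The graphs of Section 3 have widely varying weights, and one may suspect that the weights cause the difficulty. We now remove them for $\varphi(x)=|x|^p/p$. In this section $p\in(1,\infty)$, and **all graphs are simple and unweighted**.

Besides $\mathcal F_\lambda$, we consider the family $\mathcal F_p$, which minimizes $Q_\lambda$ with $\lambda\in(0,\infty]$ fixed and $p$ tuned. The value $\lambda=\infty$ means that $f=y$ on $L$, as is usual in $p$-Laplacian learning.

### 4.1 Statistical and Computational Bounds

**Theorem 4.1.** *For every $p\ne2$ there is a constant $\Delta$ such that $\mathcal F_\lambda$ is linearly hard on graphs of maximum degree at most $\Delta$ with four labeled nodes. If $p$ is rational, the sample complexity on these graphs is $\Theta((n+\log\frac1\zeta)/\epsilon^2)$.*

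**Theorem 4.2.** *Fix $\lambda\in(0,\infty]$, and let $p$ range over any interval of positive length. There is a constant $\Delta$ such that $\mathcal F_p$ is linearly hard on graphs of maximum degree at most $\Delta$ with two labeled nodes. Its pseudo-dimension on these graphs is $O(n^2)$.*

For $p=2$, the best $\lambda$ on a sample can be found in polynomial time by isolating the roots of the rational score functions. No other exponent allows this unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.3.** *Fix $p\ne2$ and $\epsilon\in(0,1/2)$. Given a single instance $X$, it is NP-hard to distinguish the case that $H_\lambda(X)\le\epsilon$ for some $\lambda$ from the case that $H_\lambda(X)\ge1-\epsilon$ for all $\lambda$. The same holds for $\mathcal F_p$ on every sufficiently short compact interval around any $p_0\ne2$.*

The scores in these constructions decay exponentially with the distance from the labeled nodes. The next theorem shows that small scores are necessary, and determines the cost of each bit of precision.

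**Theorem 4.4.** *For every $p\neq2$ there are constants $\Delta,\lambda_1,\gamma_0$ with the following property. For $2^{-n}\le\gamma\le\min(\epsilon,\gamma_0)$, tuning $\lambda\in[1,\lambda_1]$ under the loss $\ell_\gamma$ on graphs of maximum degree at most $\Delta$ has sample complexity*
$$\Theta\!\left(\frac{\log(1/\gamma)+\log(1/\zeta)}{\epsilon^2}\right).$$

### 4.2 Simulating Circuits on Unweighted Graphs

Let $\mathcal G$ be a finite set of continuous functions $[-2,2]^3\to[-1,1]$. A *circuit* of width $M$ and depth $N$ has one input wire, followed by $N$ layers of at most $M$ wires each. Each wire $v$ other than the input has a function $g_v\in\mathcal G$ and three arguments $v_1,v_2,v_3$ in the preceding layer, not necessarily distinct. A *noisy evaluation* is an assignment $z$ of reals to the wires such that
$$z_{\rm in}\in[-2,2],\qquad |z_v-g_v(z_{v_1},z_{v_2},z_{v_3})|\le0.01 .$$

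**Theorem 4.5.** *Fix $\mathcal G$ and $p_0\ne2$, and consider either of two settings:*

- *(I) $p=p_0$, and the hyperparameter is $t=\lambda\in T=(0,\infty)$.*
- *(II) $\lambda\in(0,\infty]$ is fixed, and $t=p\in T$, where $T$ is a fixed, sufficiently short compact interval around $p_0$.*

*There is a constant $C$ such that every circuit can be converted in polynomial time into a graph with at most $N(2M)^C$ nodes and maximum degree at most $(2M)^C$. The graph has four labeled nodes in setting (I) and two in setting (II). It has a node $\nu(v)$ for each wire $v$, and there are noisy evaluations $z(t)$, continuous in $t\in T$, such that:*

1. *$\operatorname{sign}f_{\nu(v)}(t)=\operatorname{sign}z_v(t)$ for all $v$ and $t$.*
2. *$z_{\rm in}$ takes every value of $[-1,1]$ on $T_0$, where $T_0=[1,(2M)^C]$ in setting (I) and $T_0=T$ in setting (II).*
3. *In setting (I), $|f_{\nu(v)}(t)|\ge(2M)^{-CN}$ whenever $t\in T_0$ and $|z_v(t)|\ge1/2$.*

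The difficulty is that influence travels both ways along an edge, and we can no longer make later layers lighter. We make their scores smaller instead. Each layer is tied to nodes that symmetry holds at score zero, so it attenuates the signal and reacts only weakly on the layer before it. The $p$-Laplacian is homogeneous, so its nonlinearity is equally strong at every scale. We store numbers as ratios to a reference signal that is attenuated along with them. The proofs are in Appendix B.

## 5 Conclusion

Among the penalties considered here, logarithmic sample complexity for the regularization weight holds exactly for the square. For the $p$-Laplacian, the exponent $2$ is exceptional both statistically and computationally, even on unweighted graphs. These are worst-case results. They show that better guarantees for nonlinear graph regularizers need an assumption such as a margin, and that bounds on degrees and weights are not enough.

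Three questions remain. The pseudo-dimension for tuning $p$ on bounded-degree graphs lies between $n$ and $n^2$. Our dichotomy does not cover nondifferentiable penalties such as total variation. We also do not know whether the edge weights can be removed for every non-quadratic penalty.

# Appendix

## A Proofs in Section 3

### A.1 Proof of Theorem 3.1

Assume that $\psi$ is not linear on $[0,2]$.

A **gate** with weights $a_i>0$ maps at most three inputs $x_i$ to a solution $z$ of
$$\sum_i a_i\,\psi(x_i-z)=0. \tag{1}$$
The gate is *regular* at $x$ if some solution satisfies $|x_i-z|<\tau$ for some $i$. The left side of (1) is then nonincreasing in $z$, and strictly decreasing near that solution. So the solution is unique, the gate is regular at all nearby inputs, and its output is continuous there.

A **network** with input $r$ is a sequence of gates. Each gate takes its inputs from $\pm1$, $\pm r$, earlier outputs, and their negatives. For $r\in(0,1)$ put $\lambda(r)=\psi(2r)/(1-r)$.

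**Lemma A.1.** *Suppose all $k$ gates of a network are regular for every $r$ in a finite set $R\subset(0,1)$. For every $\xi>0$ there is a weighted graph with $4+2k$ nodes and $O(k)$ edges, with a node for each of $\pm1$, $\pm r$, the gate outputs and their negatives, such that the following holds. For every $r\in R$, every minimizer of $Q_{\lambda(r)}$ is within $\xi$ of these values.*

*Proof.* Start with two isolated nodes labeled $\pm1$, and two more nodes labeled $\pm1$ that are joined by an edge of weight one. At $\lambda(r)$ the unique minimizer is $(1,-1,r,-r)$.

We add the remaining nodes one at a time. Since $\psi$ is odd, the negative of an output is the output of the same gate on negated inputs. Suppose the earlier nodes have been realized to accuracy $\xi'$. Join a new unlabeled node to its inputs with weights $\eta a_i$. Its stationarity equation is (1) for every $\eta>0$. As $\eta\to0$, the minimizers stay in the cube $[-1,1]^V$, and the equations at the old nodes converge to those of the old graph. Every limit point of minimizers therefore restricts to a minimizer for the old graph, and its new coordinate solves (1) with those inputs. By regularity, all limit points are within $\xi/2$ of the intended values if $\xi'$ was chosen small enough. As $R$ is finite, one small $\eta$ works for all $r\in R$. ∎

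Three operations now suffice. Each takes a number of gates that depends only on $\varphi$.

**Constants.** Given a constant $c\in(-1,1]$, take $c'\in(-1,c)$ with $c-c'<\tau$. The gate with inputs $c,-1$ and weights $\psi(1+c'),\psi(c-c')$ is regular and outputs $c'$. Starting from $1$, we reach any constant in $(-1,1)$ with at most $2/\tau+1$ gates.

**Shifts.** Suppose $|c-c'|<\tau$ and $2c'-c\in(-1,1)$. The gate with inputs $x$ and $2c'-c$ and equal weights is regular for $x$ near $c$. It outputs the midpoint $c'+(x-c)/2$. Composing such steps computes $x\mapsto\kappa(x-c)$ near any $c\in(-1,1)$, for some $\kappa>0$. For a fixed $b\in(0,2)$, steps shorter than $\min(\tau,1-b/2)$ likewise compute $s\mapsto-b/2+\kappa s$ near $0$.

**Folding.** Let $\chi(x)=\psi(x)-x\psi(2)/2$, and let $b$ be the leftmost maximizer of $|\chi|$ on $[0,2]$. Since $\chi$ vanishes at both endpoints but not identically, $0<b<2$. For small $s>0$ we have $|\chi(b-s)|<|\chi(b)|$ and $|\chi(b+s)|\le|\chi(b)|$. Hence
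$$\psi(b+s)+\psi(b-s)\ne2\psi(b)\qquad\text{for all small }s\ne0. \tag{2}$$
Fix $0<a<\min(\tau,1-b/2)$. Let $g(s)$ be the output of the gate with
$$\text{inputs } -\tfrac b2+\kappa s,\ \ -\tfrac b2-\kappa s,\ \ \tfrac b2+a\qquad\text{and weights } 1,\ \ 1,\ \ \frac{2\psi(b)}{\psi(a)} .$$
At $s=0$ the gate is regular and outputs $b/2$. So $g$ is continuous near $0$, and it is even by symmetry. By (2), $g(s)\ne g(0)$ for all small $s\ne0$.

**Lemma A.2.** *For every $k\ge1$ there are a network with $O(k)$ gates, outputs $s_1,\dots,s_k$, and a number $h>0$ with the following property. For every $\sigma\in\{\pm1\}^{k-1}$ and $v\in[-h,h]$, some $r\in(0,1)$ makes all gates regular and gives $s_k=v$ and $\sigma_is_i>0$ for $i<k$.*

*Proof.* For $k=1$ take the shift $s_1=\kappa(r-3/4)$.

Suppose the claim holds for $k$. Decrease $h$ so that the gates computing $g$ are regular on $[-h,h]$, the values of $g$ there lie in $(0,1)$, and $g(h)\ne g(0)$. Put $c=(g(0)+g(h))/2$, and use a fold followed by a shift to compute
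$$s_{k+1}=\kappa'\,(g(s_k)-c).$$
For all sufficiently small $|v|$, the number $c+v/\kappa'$ lies where the shift is regular, and strictly between $g(0)$ and $g(h)$. It therefore equals $g(x)=g(-x)$ for some $x\in(0,h)$. Apply the hypothesis with the target value $s_k=\sigma_kx$. ∎

Take $k=N+1$ in Lemma A.2, and let $R$ contain one suitable $r$ for each $\sigma\in\{\pm1\}^N$. Apply Lemma A.1 with $\xi$ smaller than every $|s_i(r)|$ for $i\le N$ and $r\in R$. For some $N=\Omega(n)$ the resulting graph has at most $n/4$ nodes.

To obtain $X_i$, attach to the node of $s_i$ a path $P_i$ of new unlabeled nodes that brings the total to $n$. Every minimizer is constant along this path and its attachment point, and restricts to a minimizer for the original graph. Lemma 2.2 completes the proof. ∎

### A.2 Proof of Theorem 3.2

Suppose first that $\varphi$ is not quadratic on $[-2,2]$. Take an instance $X_i$ from A.1 and one of the finitely many values of $\lambda$ used there. Multiply all weights by $\omega>0$. Give each labeled node $u$ a twin $u'$ with the same label, joined to it with weight one. Choose $\alpha$ so that $\mu=\omega\lambda/2$. In terms of the original weights and the new degrees,
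$$\frac{Q_{\alpha,1/2}(f)}\omega=\sum_{uv\in E}w_{uv}\varphi(f_u-f_v)+\frac1\omega\sum_{u\in L}\varphi(f_u-f_{u'})+\frac\lambda4\sum_u\big(\sqrt{d_u}f_u-Y_u\big)^2 .$$
Labeled nodes have degree at least one, so the minimizer is bounded by one. As $\omega\to0$, the degrees of labeled nodes tend to one and the other degrees tend to zero. Compare with a minimizer of $Q_\lambda$, extended equally to the twins. This shows that every limit point of minimizers has $f_u=f_{u'}$ and minimizes $Q_\lambda$. For small $\omega$ all required signs are therefore preserved, and Lemma 2.2 applies.

In general, choose $B$ so that $\varphi_B(x)=\varphi(Bx)$ is not quadratic on $[-2,2]$, and build the instances for $\varphi_B$. Divide their weights by $B^2$ and substitute $f=Bf'$. The objective for $\varphi$ with parameter $\mu$ becomes $B^{-2}$ times the original objective for $\varphi_B$ with parameter $B^2\mu$. So the same sign patterns occur for $\varphi$. ∎

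### A.3 Proof of Theorem 3.3

We repeat A.1 with a different gate. Start from four disjoint edges, each joining two equally labeled nodes. Their weights are $1,1,2,2$ and their labels are $+,-,+,-$. The scores are $\pm1$ and $\pm r$, where $r=2^{\delta-1}$ ranges over $[1/2,1]$. An unlabeled node attached with weights $\eta a_i$ satisfies
$$\sum_ia_i\psi(x_i-z)=\mu z\sum_ia_i .$$
The solution $z$ is unique, odd in $x$, continuous, and strictly increasing in each input. The limit argument of Lemma A.1 applies, since the old degrees converge as $\eta\to0$ and all scores are bounded by one.

For $c>0$, the gate with inputs $x,-1$ and weights $\psi(1),\psi(c)$ maps a neighborhood of $c$ homeomorphically onto a neighborhood of $0$. This is all that Lemma A.2 requires of a shift.

For the fold, choose $b_0\in(0,1)$ with $\psi(1-b_0)>\mu b_0$. The argument for (2), applied on $[0,b_0]$, gives $b\in(0,b_0)$ satisfying (2). Take inputs $s,-s,1$ with weights
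$$1,\quad 1,\quad \frac{2(\psi(b)+\mu b)}{\psi(1-b)-\mu b}.$$
The output is even in $s$, equals $b$ at $s=0$, and differs from $b$ for small $s\neq0$. So Lemma A.2 holds for these gates.

Finally, a gate with one input preserves the sign of that input. Let $P_i$ consist of enough such nodes, all with input $s_i$, to bring the total to $n$. Realize each of the $N$ networks as in Lemma A.1, and apply Lemma 2.2. ∎

### A.4 Proof of Theorem 3.4

Suppose that, for every instance and node, the range of the hyperparameter splits into at most $Z$ intervals on which the sign of the score is constant. Then $N$ instances have $O(NnZ)$ loss vectors, so
$$\mathrm{Pdim}=O(\log(nZ)). \tag{3}$$

Use $t=\lambda$ or $t=\mu$. By convexity, the minimizers are exactly the solutions of the $n$ stationarity equations. The set of $t$ at which the score of $u$ is positive is thus the projection of
$$\{(t,f):\ t>0,\ f\text{ is stationary},\ f_u>0\}.$$
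The same holds with "nonnegative" in place of "positive". Projection does not increase the number of connected components.

We use the bound of Basu et al. (2005): the realizable sign conditions of $s$ polynomials of bounded degree in $k$ variables have $(O(1+s/k))^k$ connected components in total.

1. For polynomial $\varphi$ we have $k=n+1$ and $s=n+2$, so $Z=2^{O(n)}$.
2. For piecewise polynomial $\varphi$, there are $O(n^2)$ hyperplanes on which some $f_u-f_v$ equals a breakpoint. They define $2^{O(n\log n)}$ cells, and on each cell the equations are polynomial. Applying the bound to each cell with $s=O(n^2)$ gives $Z=2^{O(n\log n)}$.
3. For semialgebraic $\varphi$, introduce one variable for each edge, constrained to equal $\psi(f_u-f_v)$. Each constraint uses $O(1)$ polynomials. Then $k=O(n+e)$ and $s=O(k)$, so $Z=2^{O(n+e)}$. ∎

## B Proofs in Section 4

Throughout, $\psi(x)=\operatorname{sign}(x)|x|^{p-1}$. Define
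$$B(a,b)=\psi\Big(\frac{\psi^{-1}(a)+\psi^{-1}(b)}2\Big).$$
This function is jointly continuous in $(p,a,b)$. It satisfies $B(a,a)=a$, $B(a,-a)=0$, and $B(ca,cb)=cB(a,b)$ for all real $c$.

### B.1 Proof of Theorem 4.5

**Step 1: Signed networks.** A *signed network* has variables $x_v$, some of which are called *sources*, and a multiset of links. A link is a linear form $x_u-x_v$ or $x_u+x_v$ with $u\neq v$, or a *ground link* $x_v$. The energy is
$$\mathcal E(x)=\sum_{\text{links }l}\varphi(l(x))+\frac{2^{p-1}\lambda}2\sum_{\text{sources }v}(x_v-1)^2 .$$
When $\lambda=\infty$, the sources are fixed at $1$.

We realize a signed network as a simple unweighted graph.

- Each variable $v$ becomes two nodes $v^+$ and $v^-$. They are labeled $+1$ and $-1$ if $v$ is a source.
- A link $x_u-\sigma x_v$ becomes two new paths of length two, from $u^+$ to $v^{\sigma}$ and from $u^-$ to $v^{-\sigma}$.
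- A ground link $x_v$ becomes a new path of length four from $v^+$ to $v^-$.

In our networks every node will be connected to a labeled node. So $Q_\lambda$ has a unique minimizer $f$, which is continuous in the hyperparameter. Exchanging the two copies and negating all scores preserves $Q_\lambda$, so $f_{v^-}=-f_{v^+}$. Along each new path the minimizer is linear. A link with value $a$ therefore contributes $4\varphi(a/2)=2^{2-p}\varphi(a)$, and a source contributes $\lambda(x_v-1)^2$. Thus $Q_\lambda=2^{2-p}\mathcal E$ on such vectors, and $x_v=f_{v^+}$ is the unique minimizer of $\mathcal E$. We write $j_v=\psi(x_v)$.

**Step 2: One layer.** A *layer map* $\Phi$ is a map in which each output coordinate is a nonempty sum of terms $B(\pm j_u,\pm j_{u'})$. It has *size* $A$ if each output has at most $A$ terms and each input occurs at most $A$ times. Any integer combination of such terms has this form, by repeating terms, flipping both signs, or adding the zero term $B(j_u,-j_u)$.

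Let $\Phi_k:\mathbb R^{V_k}\to\mathbb R^{V_{k+1}}$, for $k=0,1,\dots$, be a finite sequence of layer maps of size $A$, and let $K$ be a positive integer. We build a signed network on $V_0\cup V_1\cup\cdots$ whose sources are the variables of $V_0$. Each variable of $V_k$ with $k\ge1$ receives $K^2$ ground links. For each term $B(\sigma j_u,\sigma'j_{u'})$ in coordinate $v$ of $\Phi_k$, we add an auxiliary variable $x_m$ with

- $K$ copies of the link $x_m-\sigma x_u$,
- $K$ copies of the link $x_m-\sigma'x_{u'}$, and
- one link $x_m-x_v$.

Let $j^{(k)}$ be the restriction of $j$ to $V_k$.

**Lemma B.1.** *Let $p$ range over a compact subset of $(1,\infty)$. There is a constant $C_1$ such that, if $0<\eta\le1$ and $K\ge(2A/\eta)^{C_1}$, then for every $k$*
$$\big\|K^2j^{(k+1)}-\Phi_k(j^{(k)})\big\|_\infty\le\eta\,\big\|j^{(k)}\big\|_\infty .$$
*The constant does not depend on the number of layers, on $\lambda$, or on the ground links of the sources.*

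*Proof.* Let $R_k=\max_{v\in V_k}|x_v|$. Clip all variables after $V_k$, including auxiliary ones, to $[-R_k,R_k]$. Clipping is odd and 1-Lipschitz, and it would leave the values on $V_k$ unchanged. So no term of the energy increases. By uniqueness, all these variables are already bounded by $R_k$.

If $R_k=0$ we are done. Otherwise, the stationarity equations after $V_k$ are homogeneous, so we may rescale to $R_k=1$. Put $J=\|j^{(k+1)}\|_\infty$. The equation at $v\in V_{k+1}$ is
$$K^2j_v=\sum_m\psi(x_m-x_v)+e_v, \tag{4}$$
where $m$ runs over the terms of $v$. The error $e_v$ collects at most $AK$ links to later auxiliary variables. Those variables are bounded by $R_{k+1}$, so $|e_v|\le2^{p-1}AKJ$. It follows that $K^2J\le2^{p-1}A(1+KJ)$. For $K\ge2^pA$ this gives
$$J=O(A/K^2),\qquad e_v=O(A^2/K).$$

Now let $m$ be an auxiliary variable with signed inputs $a,b\in[-1,1]$. Its equation gives
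$$|\psi(x_m-a)-\psi(b-x_m)|\le2^{p-1}/K .$$
Both $\psi$ and $\psi^{-1}$ are Hölder continuous on bounded sets with some exponent $c\in(0,1]$, uniformly in $p$. Hence $|2x_m-a-b|=O(K^{-c})$ and $|x_v|=O((A/K)^c)$. Consequently
$$\psi(x_m-x_v)=\psi\big(\tfrac{a+b}2\big)+O\big((A/K)^{c^2}\big).$$
The main term is the corresponding term of $\Phi_k(j^{(k)})$. The total error in (4) is $O(A(A/K)^{c^2}+A^2/K)$, which is at most $\eta$ when $C_1$ is large. ∎

**Step 3: Programs.** A *program* is a finite composition of maps $z\mapsto z'$, called steps. In a step, each coordinate of $z'$ is a rational combination of terms $B(\pm a,\pm b)$, where $a$ and $b$ are coordinates of $z$ or the constant $1$. Since $B(a,a)=a$, a step can copy coordinates and form rational affine combinations. In particular, programs can be padded to equal length and run side by side.

**Lemma B.2.** *Let $p_0\ne2$, let $g:[-2,2]^3\to\mathbb R$ be continuous, and let $\xi>0$. Some program computes $g$ to within $\xi$ for all $p$ in a neighborhood of $p_0$.*

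*Proof.* Set $p=p_0$ and $\beta=1/(p-1)$, so that $\beta\ne1$. For small $u$,
$$B(1+u,1-u)=\Big(\frac{(1+u)^\beta+(1-u)^\beta}2\Big)^{1/\beta}=1+\frac{\beta-1}2u^2+O(u^4).$$
By homogeneity, as the integer $S$ tends to infinity,
$$\frac{2S}{\beta-1}\big(B(S+z,S-z)-S\big)\longrightarrow z^2$$
uniformly on bounded sets. The uniform closure of the functions computed by programs is therefore a real vector space that contains the affine functions and is closed under squaring. It contains all polynomials, and so all continuous functions. Joint continuity in $(p,z)$ extends an approximation at $p_0$ to nearby $p$. ∎

Choose programs of equal length that approximate the functions of $\mathcal G$ to within $0.005$. In setting (II), let $T$ be short enough that they do so for all $p\in T$. We also fix an *input program*.

- In setting (I) it is $z\mapsto7(z-3/4)$.
- In setting (II) it has no input. It computes $0=B(1,-1)$, and then $aB(1,0)+b=a2^{1-p}+b$. The rationals $a,b$ are chosen so that the values at the two endpoints of $T$ are within $0.1$ of $-1.5$ and $1.5$.

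These finitely many programs are compositions of continuous maps. By compactness there are constants $Z\ge2$ and $\eta_0>0$ with the following property. If the inputs lie in $[-2,2]$ and each step is perturbed by at most $\eta_0$ in each coordinate, then all values, before and after perturbation, are bounded by $Z$, and the output changes by at most $0.005$.

**Step 4: Running the circuit.** Form one long program. It starts with the input program and then, for each layer of the circuit, runs the programs of its wires side by side. It has $O(N)$ steps with $O(M)$ coordinates each. Let $q\geq1$ be a common denominator of its coefficients. This is a constant.

Give each layer an extra *reference* coordinate $\rho$. Replace each step $z\mapsto F(z)$ by the map that, for $\rho>0$, is
$$(\rho,j)\longmapsto\big(q\rho,\ q\rho\,F(j/\rho)\big).$$
By homogeneity of $B$, this is a layer map of size $A=O(M)$. Apply Step 2 with
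$$\eta=\min\Big\{0.01,\ \frac1{2Z},\ \frac{\eta_0}{4Z^2}\Big\}$$
and a sufficiently large $K=(2M)^{O(1)}$. The resulting graph has the stated size and degree.

Let $\rho_k$ be the value of $j$ at the reference of $V_k$, and let $z^{(k)}$ list the other values of $j$ on $V_k$ divided by $\rho_k$. Suppose that $\rho_k>0$ and that $z^{(k)}$ and $F(z^{(k)})$ are bounded by $Z$. By Lemma B.1, the vector $K^2j^{(k+1)}/\rho_k$ is within $\eta Z\le1/2$ of $(q,qF(z^{(k)}))$. Therefore
$$\rho_{k+1}\ge\frac{\rho_k}{2K^2},\qquad \big\|z^{(k+1)}-F(z^{(k)})\big\|_\infty\le\frac{\eta Z+\eta Z^2}{q-1/2}\le\eta_0 . \tag{5}$$

Step 5 shows that $\rho_0>0$ and that the input program returns a value $z_{\rm in}\in[-2,2]$. By (5) and induction, the ratios then follow a perturbed execution of the programs. Every later wire has a value in $[-1.01,1.01]$, so the induction continues through the whole circuit. We obtain a noisy evaluation that is continuous in $t$. Claim 1 holds with $\nu(v)=v^+$.

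**Step 5: The sources.** In setting (II), $V_0$ consists of the reference alone, with $K^2$ ground links. If $\lambda=\infty$, then $\rho_0=1$. Otherwise put $\theta=2^{p-1}\lambda/K^2$. As in (4), the equation at the source is $\theta(1-x)=j+e$ with $|e|\le2^{p-1}A|j|/K\le0.01|j|$. This forces $j>0$. Since $a2^{1-p}+b$ is monotone in $p$, the value $z_{\rm in}$ stays in $[-2,2]$. It covers $[-1,1]$ by continuity.

In setting (I), $V_0$ consists of the reference $x_1$ with $K^2$ ground links and a second source $x_2$ with $2K^2$ ground links. With $J=\max(|j_1|,|j_2|)$, the equations are
$$\theta(1-x_1)=j_1+e_1,\qquad\theta(1-x_2)=2j_2+e_2,\qquad|e_1|,|e_2|\le0.01J .$$
They exclude $J=0$. Both left sides are nonnegative, because scores are at most $1$.

Suppose $x_2\ge x_1$. Then $2j_2+e_2\le j_1+e_1\le j_2+e_1$, and so $-0.01J\le j_1\le j_2\le0.02J$. This is impossible. Hence $x_2<x_1$ and $2j_2+e_2\ge j_1+e_1\ge0$. It follows that for every $\lambda$
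$$\rho_0=j_1=J>0,\qquad z^{(0)}=j_2/j_1\in[0.49,1].$$
In particular $z_{\rm in}\in[-2,2]$.

At $\lambda=1$ we have $0.99j_1\le\theta=2^{p-1}/K^2$, so $x_1\le0.01$ for large $K$. Then $\theta\le1.03j_1$ and $2j_2\le\theta+0.01j_1$. So $z^{(0)}\le0.52$ and $z_{\rm in}<-1$.

On the other hand, $1-x_2\le3/\theta$. So $z^{(0)}\ge j_2\ge0.9$ and $z_{\rm in}>1$ once $\lambda$ exceeds a constant multiple of $K^2$. This proves claim 2.

Finally, for $\lambda\ge1$ either $x_1\ge1/2$ or $1.01j_1\ge\theta/2$. So $\rho_0\ge K^{-3}$ for large $K$. By (5), every $\rho_k$ is at least $(2M)^{-O(N)}$. Claim 3 follows from $|f_{\nu(v)}|=(|z_v|\rho_k)^{1/(p-1)}$. ∎

### B.2 Proofs of Theorems 4.1 and 4.2

**Lower Bound.** Let $\mathrm{fold}(z)$ equal $-1$ for $|z|\le1/2$, equal $1$ for $|z|\ge3/4$, and be linear in $|z|$ in between.

**Lemma B.3.** *Suppose the circuit in Theorem 4.5 has wires $1,\dots,N+1$, where wire $1$ is the input and wire $i+1$ applies $\mathrm{fold}$ to wire $i$. Then for every $\sigma\in\{\pm1\}^N$ some $t\in T_0$ satisfies $\sigma_iz_i(t)\ge1/2$ for all $i\le N$.*

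*Proof.* We construct closed intervals $T_0\supseteq T_1\supseteq\dots\supseteq T_N$. On $T_k$ we will have $\sigma_iz_i\ge1/2$ for $i\le k$, and $z_{k+1}$ will take every value in $[-3/4,3/4]$. This holds for $T_0$.

Given $T_{k-1}$, start at a point where $\sigma_kz_k=3/4$ and move toward a point where $\sigma_kz_k=1/2$. Stop when the value $1/2$ is first reached, and let $T_k$ be the interval traversed. Then $z_{k+1}\ge0.99$ at one endpoint and $z_{k+1}\le-0.99$ at the other. The intermediate value theorem completes the step. ∎

Apply Theorem 4.5 to this circuit, which has width one. For Theorem 4.2, take $p_0\ne2$ in the interior of the given interval, and take $T$ inside that interval. The graph has bounded degree and $O(N)$ nodes. Choose $N=\Omega(n)$ so that it has at most $n/4$ nodes. Form $X_i$ by attaching a path $P_i$ to $\nu(i)$, as in A.1. The path copies the score of $\nu(i)$ and changes no other score. Lemma 2.2 gives both lower bounds.

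**Upper Bound.** For fixed rational $p$, use Theorem 3.4(3) and Theorem 2.1(a).

For $\mathcal F_p$ we use the bound of Khovanskii (1991): a subset of $\mathbb R^k$ defined by $O(k)$ equations of bounded degree in the coordinates and their exponentials has $2^{O(k^2)}$ connected components. Fix a sign $\sigma_{uv}\in\{-1,0,1\}$ for each of the $O(n)$ edges. Introduce variables $a_{uv},b_{uv}$ with
$$f_u-f_v=\sigma_{uv}\exp(a_{uv}),\qquad b_{uv}=(p-1)a_{uv}.$$
Then $\psi(f_u-f_v)=\sigma_{uv}\exp(b_{uv})$, so the stationarity equations have the required form. Two more exponentials express $p>1$ and a prescribed sign of one score. Sum over the $2^{O(n)}$ choices of signs and project to $p$. This gives $Z=2^{O(n^2)}$ in (3). ∎

### B.3 Proof of Theorem 4.3

We reduce from 3-SAT with $N$ variables. Let $h(z)$ equal $-1$ for $z\le1/4$, equal $1$ for $z\ge1/2$, and be linear in between. Start from the wires of Lemma B.3, and add the following:

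- wires $h(z_i)$ and $h(-z_i)$ for the two literals of variable $i$;
- wires that apply $h$, to carry values from one layer to the next;
- a wire $h(\max(\cdot,\cdot,\cdot))$ for each clause;
- wires $h(\min(\cdot,\cdot))$ that compute the conjunction of the clauses.

The circuit has polynomial width and depth. Apply Theorem 4.5.

Suppose $\sigma$ is a satisfying assignment, and take $t$ from Lemma B.3. By induction, each added wire that is true under $\sigma$ has value at least $0.99$. So the output score is positive.

Suppose the formula is unsatisfiable, and take any $t\in T$. Declare variable $i$ true when $z_i(t)>0$. By induction, each added wire that is false under this assignment has value at most $-0.99$. So the output score is negative.

Attach to the output node a path of unlabeled nodes with true label $+1$, long enough to contain a $1-\epsilon$ fraction of $U$. Give the other unlabeled nodes arbitrary true labels. In the first case some $t$ has loss at most $\epsilon$. In the second case every $t$ has loss at least $1-\epsilon$. ∎

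### B.4 Proof of Theorem 4.4

**Lower Bound.** Use the construction of B.2 in setting (I), with $\lambda_1=2^C$ and $N=\lfloor c\log(1/\gamma)\rfloor$ for a small constant $c>0$. Since $\gamma\ge2^{-n}$, the graph has at most $n/4$ nodes. By claim 3 of Theorem 4.5, the scores supplied by Lemma B.3 have absolute value at least $2^{-CN}\ge\gamma$. Lemma 2.2 applies.

**Upper Bound.** Let $f$ and $f'$ be the minimizers for $\lambda,\lambda'\ge1$. We claim that
$$\|f-f'\|_\infty\le2|\lambda-\lambda'| .$$
Suppose $a=\max_u(f_u-f'_u)>0$, and let $S$ be the set of nodes attaining this maximum. Every edge from $u\in S$ to $v\notin S$ has $\psi(f_u-f_v)>\psi(f'_u-f'_v)$. Sum the stationarity equations over $S$ for both minimizers and subtract. This gives
$$\sum_{u\in S\cap L}\big[\lambda(f_u-y_u)-\lambda'(f'_u-y_u)\big]\le0,$$
with strict inequality if an edge leaves $S$. If no edge leaves $S$, then $S$ contains a connected component, and hence a labeled node. In both cases some $u\in S\cap L$ has a nonpositive summand. For this node,
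$$\lambda'a\le(\lambda'-\lambda)(f_u-y_u)\le2|\lambda-\lambda'|.$$
Exchanging $f$ and $f'$ proves the claim.

The loss $\ell_\gamma$ is $1/(2\gamma)$-Lipschitz. So a grid of spacing $\gamma\epsilon/4$ in $[1,\lambda_1]$ approximates every $H^\gamma_\lambda$ to within $\epsilon/4$, uniformly over instances. By Hoeffding's inequality and a union bound, empirical risk minimization over the grid needs $O((\log\frac1{\gamma\epsilon}+\log\frac1\zeta)/\epsilon^2)$ instances. Since $\gamma\le\epsilon$, this is the stated bound. ∎
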